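\documentclass[10pt, letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Dil}{\mathcal{D}}
\newcommand{\var}{\mathrm{var}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Sharp normal approximation of Yule's nonsense correlation for
general Gaussian paths: a conditioning approach.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be the empirical correlation of two independent random paths. For
Ornstein-Uhlenbeck paths on $[0,T]$ with a common drift, Douissi, Es-Sebaiy
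and Viens proved a central limit theorem with Kolmogorov rate $T^{-1/2}\ln T$.
We obtain an Edgeworth expansion in total variation for arbitrary centered
Gaussian paths and arbitrary observation times. If the paths, with their
empirical means removed, have a common covariance operator $A$ of trace one,
it gives
\[
d_{TV}\Big(\rho/\sqrt{\tr A^2},\,\mathcal N(0,1)\Big)\le C\,\frac{\tr A^4}{(\tr A^2)^2}
\]
with a universal constant, and $\rho$ is asymptotically normal if and only if
the right-hand side tends to zero. With an explicit random normalization, one
of the two paths may have any law. For Ornstein-Uhlenbeck paths with drifts
$\theta_1,\theta_2\ge0$, the exact rate is $1/(1+(\theta_1+\theta_2)T)$,
uniformly in all three parameters. For fractional Ornstein-Uhlenbeck paths we
find the exact rate for each Hurst parameter $H\le 3/4$ and show that
normality fails for $H>3/4$. We also give a criterion for irregular sampling.
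The method is to condition on everything except one Gaussian coordinate.
\end{abstract}

\section{Introduction}

The subject of this paper is the distance between the normal law and the law
of Yule's ``nonsense correlation'' of two independent processes $X_1,X_2$,
\begin{equation}\label{rho}
\rho(T):=\frac{Y_{12}(T)}{\sqrt{Y_{11}(T)Y_{22}(T)}},\qquad
Y_{ij}(T):=\int_0^T(X_i(t)-\bar X_i)(X_j(t)-\bar X_j)\,dt,
\end{equation}
where $\bar X_i$ is the average of $X_i$ over $[0,T]$. We write
$\tilde\rho(n)$ for the Pearson correlation computed from $n$ observation
times. The basic example is a pair of Ornstein-Uhlenbeck (OU) processes
\begin{equation}\label{OU}
dX_i(t)=-\theta_iX_i(t)\,dt+dW^i(t),\qquad X_i(0)=0,\qquad i=1,2,
\end{equation}
driven by independent Brownian motions. Throughout, $N\sim\mathcal N(0,1)$.

Yule \cite{Yule} observed that the correlation of two independent random walks
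remains widely dispersed. Phillips \cite{Phillips} identified its limit, and
Ernst, Shepp and Wyner \cite{ESW} computed the variance of that limit. Mean
reversion restores a central limit theorem, as shown by Ernst, Rogers and Zhou
\cite{ERZ}. For $\theta_1=\theta_2=\theta>0$, the main theorem of Douissi,
Es-Sebaiy and Viens \cite{DEV} states that, for large $T$,
\begin{equation}\label{old}
d_{Kol}\big(\sqrt{\theta T}\rho(T),N\big)\le c(\theta)\,T^{-1/2}\ln T .
\end{equation}
For two Gaussian AR(1) sequences with a common coefficient, Ernst and Huang
\cite{EH} later obtained the rates $n^{-1/2}\sqrt{\ln n}$ in Kolmogorov
distance and $n^{-1/2}$ in Wasserstein distance. Correlated pairs are treated
there and by Douissi, Ernst and Viens \cite{DErV}. These are the closest
quantitative results we know. In the older statistical literature, the variance
of $\tilde\rho(n)$ was approximated by Bartlett \cite{Bartlett} and, in the
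trace form used below, by Clifford, Richardson and H\'emon \cite{CRH}.
McGregor \cite{McG} derived an approximate density for two stationary Markov
series.

The bounds just quoted concern two Markov processes with the same law,
observed continuously or on a regular grid. We remove these restrictions and
determine what governs the rate. Let $A$ and $B$ be the covariance operators
of two centered Gaussian paths from which the empirical means have been
subtracted, scaled to have trace one, and let $\sigma^2=\tr AB$.
Theorem~\ref{main} gives an Edgeworth expansion with a universal error bound.
It implies
\begin{equation}\label{new}
d_{TV}(\rho/\sigma,N)\le C\Big(\tr A^2+\tr B^2+\frac{\tr(ABAB)}{(\tr AB)^2}\Big).
\end{equation}
When $A=B$, the right-hand side must tend to zero if $\rho$ is to be
asymptotically normal under any deterministic scaling. It is also the exact
order of the distance unless the spectrum is nearly flat (Theorem~\ref{iff}).
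If $\sigma$ is replaced by an explicit function of the first path, the bound
becomes $C\|B\|$, and the first path need not be Gaussian, stationary or
integrable (Theorem~\ref{anypath}).

For the model \eqref{OU} with $\theta_1,\theta_2\ge0$ and
$\Theta:=\theta_1+\theta_2>0$, Theorem~\ref{twodrifts} replaces \eqref{old} by
\[
\frac{c}{1+\Theta T}\le d_{Kol}\Big(\sqrt{\tfrac{\Theta T}2}\,\rho(T),N\Big)
\le d_{TV}\Big(\sqrt{\tfrac{\Theta T}2}\,\rho(T),N\Big)\le\frac{C}{1+\Theta T},
\]
with universal constants. So one mean-reverting path is enough, and the other
may be a Brownian motion. For a common drift and fractional noise with Hurst
parameter $H$, Theorem~\ref{fOU} gives the exact rates
\[
T^{-1},\qquad T^{-1}\ln T,\qquad T^{8H-6},\qquad (\ln T)^{-2}
\]
for $H<5/8$, $H=5/8$, $5/8<H<3/4$ and $H=3/4$ respectively.

For observations with mesh $\Delta$ and horizon $T_n=n\Delta$, the bound in
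\cite{DEV} is of order $\ln(T_n)\max(T_n^{-1/2},(n\Delta^2)^{1/3})$. We allow
any finite set of times. If $n_j$ of them lie in $[j/\theta,(j+1)/\theta)$,
the distance is at most $C\sum n_j^4/(\sum n_j^2)^2$, and under mild conditions
this ratio decides whether normality holds (Theorem~\ref{design}). On a regular
grid no relation between $n$ and $\Delta$ is needed.

The proof of \eqref{old} treats the numerator and the denominator separately,
so the fluctuations of the denominator, of size $T^{-1/2}$, enter the error.
We keep the two together. Given the first path, the numerator is a multiple of
one standard normal variable. Given also the part of the second path that is
independent of this variable, the distribution function of $\rho$ is found by
solving a quadratic equation. In the Taylor expansion of the resulting density,
the linear fluctuations average out. What remains is essentially a scale
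mixture of normal laws, and expanding such mixtures in $L^1$ is a classical
technique \cite{FUS}. For the numerator alone, the last term in \eqref{new} is
one sixth of the standardized fourth cumulant, so its role is predicted by the
optimal fourth moment theorem of Nourdin and Peccati \cite{NP}. The thresholds
$5/8$ and $3/4$ are likewise known from the fourth cumulant of fractional
quadratic variations \cite{BBNP}. Neither result applies to the ratio $\rho$.

Section~2 collects the tools, and Section~3 proves the general theorems.
Sections~4 and~5 deal with continuous and discrete observations. Section~6
evaluates the expansions in two examples.

\section{Preliminaries}

Positive constants $c,C$, and the constants in $O(\cdot)$ and $\asymp$, are
universal unless we say otherwise.

\subsection{Gaussian vectors and the second Wiener chaos}

Let $\mathcal H$ be a real separable Hilbert space with norm $|\cdot|$. We use
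$\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the norm of
$L^p(\Omega)$. An expression such as $\tr(PKP)^k$ is the trace of the $k$th
power.

\begin{itemize}
\item \textbf{The statistic as a cosine.} Let $\mathcal H=L^2(\mu)$, where $\mu$
is Lebesgue measure on $[0,T]$ or the empirical measure of the observation
times. Let $e$ be the positive constant function of norm one, and
$P=\mathrm{Id}-e\otimes e$. With $X=PX_1$ and $Y=PX_2$, both versions of the
statistic equal
\begin{equation}\label{cos}
\rho=\frac{\langle X,Y\rangle}{|X|\,|Y|}.
\end{equation}
Multiplying $X$ or $Y$ by a positive constant does not change $\rho$.

\item \textbf{Removing the mean.} If $X_i$ has covariance operator $K$, then
$PX_i$ has covariance $PKP$. The difference $PKP-K$ has rank at most two. The
nonzero eigenvalues of $PKP$ are those of
$K^{1/2}PK^{1/2}=K-K^{1/2}e\otimes K^{1/2}e$. Hence
\begin{equation}\label{center}
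\tr(PKP)^k\le\tr K^k,\qquad
\big(\tr(PKP)^2\big)^{1/2}\ge(\tr K^2)^{1/2}-\langle e,Ke\rangle .
\end{equation}

\item \textbf{Quadratic forms.} Fix an orthonormal basis and independent
standard normal variables $\zeta=(\zeta_j)$. For a positive trace-class
operator $S$, put $I(S)=\sum_{j,k}S_{jk}(\zeta_j\zeta_k-\one_{j=k})$. A centered
Gaussian vector with covariance $A$ can be written $X=A^{1/2}\zeta$, and then
$\langle X,SX\rangle=\tr AS+I(A^{1/2}SA^{1/2})$. Wick's formula gives
\begin{equation}\label{wick}
\E[I(S_1)I(S_2)]=2\tr S_1S_2,\qquad \E[I(S_1)I(S_2)I(S_3)]=8\tr S_1S_2S_3 .
\end{equation}

\item \textbf{Hypercontractivity.} If $F$ lies in the sum of the Wiener chaoses
of order at most two, then $\|F\|_4\le C\|F\|_2$; see
\cite[Section 2.8]{NPbook}.
\end{itemize}

\subsection{Distances and dilations}

We write $\Law(F)$ for the law of $F$ and $\|\cdot\|_\var$ for the variation
norm of a signed measure. Densities are identified with measures, so on
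densities this is the $L^1$ norm. We set
\[
d_{Kol}(F,N)=\sup_z|\Prob(F\le z)-\Phi(z)|,\qquad
d_{TV}(F,N)=\tfrac12\|\Law(F)-\varphi\|_\var ,
\]
where $\varphi=\Phi'$ is the standard normal density.

\begin{itemize}
\item \textbf{Edgeworth densities.} With $h_2(z)=z^2-1$ and
$h_4(z)=z^4-6z^2+3$, put
\[
\Psi[\alpha_2,\alpha_4]:=\varphi\,(1+\alpha_2h_2+\alpha_4h_4).
\]
This function has integral one.

\item \textbf{Dilations.} For $y>0$, let $\Dil_y$ send a signed measure to its
image under $z\mapsto\sqrt y\,z$. This preserves $\|\cdot\|_\var$. If $\psi$ is
a polynomial times $\varphi$, then $y\mapsto\Dil_y\psi$ is a smooth map from
$(0,\infty)$ to $L^1$. By the heat equation, the first two derivatives of
$\Dil_y\varphi$ at $y=1$ are $\frac12\varphi h_2$ and $\frac14\varphi h_4$. For
all $y>0$,
\begin{equation}\label{dil}
\|\Dil_y\psi-\psi\|_\var\le C_\psi|y-1|,\qquad
\big\|\Dil_y\varphi-\varphi-\tfrac{y-1}2\varphi h_2\big\|_\var\le C(y-1)^2 .
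\end{equation}
This is Taylor's formula when $|y-1|\le1/2$, and the triangle inequality
otherwise.
\end{itemize}

\begin{lemma}\label{read}
If $\|\Law(F)-\Psi[\alpha_2,\alpha_4]\|_\var\le\eta$, then
\[
c(|\alpha_2|+|\alpha_4|)-\eta\le d_{Kol}(F,N)\le d_{TV}(F,N)\le C(|\alpha_2|+|\alpha_4|)+\eta .
\]
\end{lemma}

\begin{proof}
The upper bounds are immediate. The integral of $\Psi[\alpha_2,\alpha_4]-\varphi$
over $(-\infty,z]$ is $-\varphi(z)(\alpha_2z+\alpha_4(z^3-3z))$. The supremum of
its modulus is a norm of $(\alpha_2,\alpha_4)\in\mathbb R^2$, which gives the
lower bound.
\end{proof}

\section{General paths}

In this section $\rho$ is given by \eqref{cos}, $X$ and $Y$ are independent,
and $Y$ is centered Gaussian with covariance $B$, where $\tr B=1$. For
$x\in\mathcal H$ with $\langle x,Bx\rangle>0$, put
\[
\lambda:=\|B\|,\qquad \tau:=\tr B^2,\qquad
q(x):=\frac{\langle x,Bx\rangle}{|x|^2},\qquad
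\beta(x):=\frac{|Bx|^2}{\langle x,Bx\rangle}.
\]
The inequality $B^2\le\lambda B$ and the Cauchy-Schwarz inequality give
\begin{equation}\label{order}
\tau\le\lambda\le1,\qquad q(x)\le\beta(x)\le\lambda .
\end{equation}

\subsection{Conditional distribution of $\rho$ given one path}

\begin{proposition}\label{cond}
Fix $x$ with $\langle x,Bx\rangle>0$. Let $\beta=\beta(x)$ and
$R=\langle x,Y\rangle/(|x||Y|\sqrt{q(x)})$. Then
\[
\big\|\Law(R)-\Psi[\tau-\beta,\ \tfrac\tau4-\tfrac\beta2]\big\|_\var\le C(\tau+\beta)\lambda .
\]
\end{proposition}

\begin{proof}
Write $\Psi$ for the density in the statement, and $\eta=(\tau+\beta)\lambda$.
By \eqref{order}, $(\tau+\beta)^2\le2\eta$.

\emph{Step 1: splitting off one coordinate.} Put
\[
\xi=\frac{\langle x,Y\rangle}{\sqrt{\langle x,Bx\rangle}},\qquad
w=\frac{Bx}{\sqrt{\langle x,Bx\rangle}},\qquad Z=Y-\xi w .
\]
Then $\xi$ is standard normal, $|w|^2=\beta$, and $R=\xi/|\xi w+Z|$. The vector
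$Z$ is independent of $\xi$ and has covariance $B_0=B-w\otimes w$, with
$0\le B_0\le B$. Let $D=|Z|^2-1$ and $L=\langle w,Z\rangle$. We have
$\tr B_0=1-\beta$, $\tr B_0^2\le\tau$, $\tr B_0^3\le\lambda\tau$, and
$\tr B_0^2=\tau-2\langle w,Bw\rangle+\beta^2=\tau+O(\eta)$. By \eqref{wick} and
hypercontractivity,
\begin{equation}\label{mom}
\E D=-\beta,\qquad \E D^2=2\tau+O(\eta),\qquad |\E D^3|+\E D^4+\E L^2\le C\eta .
\end{equation}
Let $G=\{|D|\le1/2\}$. For $0\le k\le3$ we have
$\E[|D|^k\one_{G^c}]\le16\,\E D^4\le C\eta$.

\emph{Step 2: an exact conditional density.} Let $J=\{z:\beta z^2<1/2\}$. For
$s>0$ and $y<1$, the equation $(1-y)r^2-2lr-s=0$ has the positive root
\[
r(s,l,y)=\frac{l+\sqrt{l^2+s(1-y)}}{1-y}.
\]
Fix $z\in J$ and work on $G$. Since $|z||w|<1$, the map
$t\mapsto t-z|tw+Z|$ is strictly increasing. With $r=r(1+D,zL,\beta z^2)$, the
quadratic equation says that $|zrw+Z|=r$, so the map vanishes at $t=zr$. Thus
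$\Prob(R\le z\mid Z)=\Phi(zr)$. Differentiating in $z$, the conditional law of
$R$ has on $J$ the density $g_z(1+D,zL,\beta z^2)$, where
\[
g_z(s,l,y):=\varphi(zr)\,(r+l\,\partial_lr+2y\,\partial_yr),\qquad r=r(s,l,y).
\]
Since $z^2L^2\le\beta z^2|Z|^2\le3/4$, the argument of $g_z$ lies in the box
$[\frac12,\frac32]\times[-1,1]\times[0,\frac12]$. On this box $r$ is smooth and
bounded away from zero. Hence $g_z$ and its partial derivatives in $(s,l,y)$
of order at most four are bounded there by $Ce^{-cz^2}$.

\emph{Step 3: expansion.} The symmetry $Z\mapsto-Z$ fixes $D$ and changes the
sign of $L$. So the term linear in $L$ has mean zero, and
\[
\E[\one_G\,g_z(1+D,zL,\beta z^2)]=\E[\one_G\,g_z(1+D,0,\beta z^2)]+O(e^{-cz^2}\E L^2).
\]
Here and below, powers of $z$ are absorbed by decreasing $c$. On $G$, with all
derivatives taken at $(1,0,0)$,
\[
g_z(1+D,0,\beta z^2)=\sum_{k=0}^3\frac{D^k}{k!}\partial_s^kg_z
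+\beta z^2(\partial_yg_z+D\,\partial_s\partial_yg_z)
+O\big(e^{-cz^2}(D^4+\beta D^2+\beta^2)\big).
\]
By Step 1, the measure $\nu=\Prob(\{R\in\cdot\cap J\}\cap G)$ therefore has on
$J$ the density
\begin{equation}\label{nu}
g_z-\beta\,\partial_sg_z+\tau\,\partial_s^2g_z+\beta z^2\partial_yg_z+O(\eta e^{-cz^2}).
\end{equation}
Now $g_z(s,0,0)=(\Dil_{1/s}\varphi)(z)$ and
$g_z(1,0,y)=(1-y)^{-3/2}\varphi(z/\sqrt{1-y})$. At $(1,0,0)$ this gives
\[
g_z=\varphi,\quad \partial_sg_z=-\tfrac12\varphi h_2,\quad
\partial_s^2g_z=\varphi(h_2+\tfrac14h_4),\quad
z^2\partial_yg_z=-\tfrac12\varphi(3h_2+h_4).
\]
So \eqref{nu} equals $\Psi(z)+O(\eta e^{-cz^2})$.

\emph{Step 4: the remaining mass.} We have
$\int_{J^c}|\Psi|\le4\beta^2\int z^4|\Psi|\le C\eta$. Hence
$\|\nu-\Psi\|_\var\le C\eta$, and $\nu$ has mass at least $1-C\eta$. The
measure $\Law(R)-\nu$ is positive, so its norm is at most $C\eta$.
\end{proof}

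\begin{theorem}\label{anypath}
For every random element $X$ independent of $Y$ such that
$\langle X,BX\rangle>0$ a.s.,
\[
d_{TV}\big(\rho/\sqrt{q(X)},N\big)\le C\|B\| .
\]
For every $B$ there is a deterministic $X$ for which
$d_{Kol}(\rho/\sqrt{q(X)},N)\ge c\|B\|$.
\end{theorem}

\begin{proof}
For the upper bound, condition on $X$ and use Proposition~\ref{cond},
Lemma~\ref{read} and \eqref{order}. For the lower bound, let $X$ be an
eigenvector for $\lambda$. Then $q=\beta=\lambda$ and
$\tau/4-\beta/2\le-\lambda/4$, so the distance is at least $c\lambda-C\lambda^2$.
This suffices when $\lambda$ is below a universal $\lambda_0>0$. Otherwise
$|\rho|/\sqrt q\le\lambda_0^{-1/2}$, and the distance is at least
$1-\Phi(\lambda_0^{-1/2})$.
\end{proof}

\subsection{Averaging over the first path}

We now pass to deterministic normalizations.

\begin{corollary}\label{mix}
Let $X$ be as in Theorem~\ref{anypath}, let $\gamma>0$, and put
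$Q=q(X)/\gamma^2$ and $\bar\beta=\E\beta(X)$. Then
\[
\big\|\Law(\rho/\gamma)-\Psi[\tfrac12\E(Q-1)+\tau-\bar\beta,\ \tfrac\tau4-\tfrac{\bar\beta}2]\big\|_\var
\le C\big(\E(Q-1)^2+\lambda^2\big).
\]
\end{corollary}

\begin{proof}
Given $X$, we have $\rho/\gamma=\sqrt Q\,R$. Apply $\Dil_Q$ in
Proposition~\ref{cond} and use \eqref{dil}. The conditional error is at most
$C(\lambda^2+\lambda|Q-1|+(Q-1)^2)$. Now take expectations.
\end{proof}

For the rest of the section, $X$ is also centered Gaussian, with covariance
$A$ such that $\tr A=1$ and $\sigma^2:=\tr AB>0$. The operator
$M:=\sigma^{-2}A^{1/2}BA^{1/2}$ is positive and has trace one. Put
\[
a:=\tr A^2+\tr B^2,\qquad b:=\frac{\tr A^2B+\tr AB^2}{\sigma^2},\qquad
\kappa:=\tr M^2=\frac{\tr(ABAB)}{\sigma^4},
\]
\[
\delta:=a+\kappa,\qquad \lambda_*:=\max(\|A\|,\|B\|,\|M\|).
\]
Note that $\lambda_*^2\le\delta\le3\lambda_*$. The next theorem is our main
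result.

\begin{theorem}\label{main}
For all such $A$ and $B$,
\begin{equation}\label{edge}
\big\|\Law(\rho/\sigma)-\Psi[a-b,\ \tfrac14(a-2b+\kappa)]\big\|_\var\le C\delta\lambda_*\le C\delta^{3/2}.
\end{equation}
In particular, $d_{TV}(\rho/\sigma,N)\le C\delta$.
\end{theorem}

\begin{proof}
Write $b=b_1+b_2$, with $b_1=\sigma^{-2}\tr A^2B=\tr AM$. Then
$2b_1\le\tr A^2+\kappa$. Exchanging $A$ and $B$ leaves $\kappa$ unchanged, so
$2b_2\le\tr B^2+\kappa$. Hence $0\le b\le\delta$, and the last assertion
follows from \eqref{edge} and Lemma~\ref{read}. Define
\[
U=|X|^2-1=I(A),\qquad V=\frac{\langle X,BX\rangle}{\sigma^2}-1=I(M),\qquad
\Lambda=\frac{|BX|^2}{\sigma^2}=b_2+I(M'),
\]
where $M'=\sigma^{-2}A^{1/2}B^2A^{1/2}$ is positive with trace $b_2$. By
\eqref{wick},
\[
\E U^2=2\tr A^2,\qquad \E UV=2b_1,\qquad \E V^2=2\kappa,\qquad \E\Lambda^2\le3b_2^2,
\]
\[
|\E U^jV^{3-j}|\le8\delta\lambda_*\quad(0\le j\le3),\qquad
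|\E\Lambda U|+|\E\Lambda V|\le4\delta\lambda_* .
\]
With $\Xi=|U|+|V|$, hypercontractivity gives
\begin{equation}\label{xi}
\E\Xi^4+\E[(\tau+\Lambda)\Xi^2]\le C\delta^2\le C\delta\lambda_* .
\end{equation}

Let $G=\{|U|\le\frac12,\ |V|\le\frac12\}$. Since $\Xi>1/2$ off $G$, we have
$\Prob(G^c)\le C\delta\lambda_*$. On $G$,
\[
Q:=\frac{q(X)}{\sigma^2}=\frac{1+V}{1+U},\qquad \beta(X)=\frac{\Lambda}{1+V}\le2\Lambda .
\]
The density in Proposition~\ref{cond} is $\varphi+\tau\psi_1+\beta\psi_2$, where
$\psi_1=\varphi(h_2+\frac14h_4)$ and $\psi_2=-\varphi(h_2+\frac12h_4)$.
Conditioning on $X$, we obtain in variation norm
\[
\Law(\rho/\sigma)=\E\Big[\one_G\Big(\Dil_Q\varphi+\tau\,\Dil_Q\psi_1+\Lambda\,\frac{\Dil_Q\psi_2}{1+V}\Big)\Big]+O(\delta\lambda_*).
\]

The expressions $\Dil_Q\varphi$, $\Dil_Q\psi_1$ and $(1+V)^{-1}\Dil_Q\psi_2$ are
fixed smooth $L^1$-valued functions of $(U,V)\in[-\frac12,\frac12]^2$. Expand
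the first to order three at the origin, and the other two to order one. By
\eqref{xi}, the remainders contribute $O(\delta\lambda_*)$. Removing $\one_G$
from the polynomial terms costs the same amount, by \eqref{xi} and because
$\Xi>1/2$ off $G$. The cubic terms, and the terms in $\Lambda U$ and $\Lambda V$,
have expectation $O(\delta\lambda_*)$. The terms in $\tau U$ and $\tau V$ have
expectation zero. The Taylor polynomial of $\Dil_Q\varphi$ of order two is
\[
\varphi+\tfrac12(V-U+U^2-UV)\,\varphi h_2+\tfrac18(V-U)^2\varphi h_4 .
\]
Up to $O(\delta\lambda_*)$, the law of $\rho/\sigma$ is therefore
\[
\varphi+(\tr A^2-b_1)\varphi h_2+\tfrac14(\kappa-2b_1+\tr A^2)\varphi h_4+\tau\psi_1+b_2\psi_2,
\]
which is the density in \eqref{edge}.
\end{proof}

\begin{theorem}\label{iff}
Suppose $A=B$, and let $p_k=\tr A^k$, so that $\sigma^2=p_2$ and
$\kappa=p_4/p_2^2$.
\begin{enumerate}
\item We have $d_{TV}(\rho/\sigma,N)\le C\kappa$.
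\item For a sequence of such pairs, there exist constants $\gamma_n>0$ with
$\rho_n/\gamma_n\to N$ in law if and only if $\kappa_n\to0$.
\item If $p_3\ge(1+\epsilon)p_2^2$ with $\epsilon>0$, then
$d_{Kol}(\rho/\sigma,N)\ge c_\epsilon\kappa$, where $c_\epsilon>0$ depends only
on $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Since $p_1=1$, Jensen's inequality gives $p_2^3\le p_4$. Hence
$\delta\le3\kappa$, and Theorem~\ref{main} applies.

2. Sufficiency follows from assertion 1. Suppose that $\rho_n/\gamma_n\to N$.
We first show that $\|A_n\|\to0$. If not, pass to a subsequence on which
$\|A_n\|\ge\epsilon>0$. Write $X=\|A_n\|^{1/2}\xi v+X'$, where $v$ is a top unit
eigenvector, $\xi$ is standard normal, and $X'\perp v$ is independent of $\xi$.
By Markov's inequality, the event $\{\xi\ge\sqrt{6/\epsilon},\ |X'|^2\le2\}$ has
probability at least $p:=\frac12(1-\Phi(\sqrt{6/\epsilon}))$. On this event the
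angle between $X$ and $v$ is at most $\pi/6$. The same holds independently for
$Y$, so $\Prob(\rho_n\ge1/2)\ge p^2$. Tightness then forces $\inf\gamma_n>0$.
But then $\rho_n/\gamma_n$ is uniformly bounded and cannot tend to $N$.

It follows that $\mathrm{Var}|X|^2\le2\|A_n\|\to0$, so $|X||Y|\to1$ in probability
and $\langle X,Y\rangle/\gamma_n\to N$. Let $x_1\ge x_2\ge\cdots$ be the
eigenvalues of $A_n^2/\gamma_n^2$. The characteristic function of
$\langle X,Y\rangle/\gamma_n$ is $\prod_j(1+t^2x_j)^{-1/2}$. Hence
$\sum_j\ln(1+t^2x_j)\to t^2$ for each $t$. Taking $t^2=1$ and $t^2=2$ gives
\[
\sum_j\ln\Big(1+\frac{x_j^2}{1+2x_j}\Big)=\sum_j\big(2\ln(1+x_j)-\ln(1+2x_j)\big)\longrightarrow0 .
\]
So $x_1\to0$, while $\liminf\sum_jx_j\ge1$. Thus
$\kappa_n\le x_1/\sum_jx_j\to0$.

3. Here $a=2p_2$ and $b=2p_3/p_2$, so $b-a\ge\epsilon b/(1+\epsilon)$. Therefore
\[
\kappa\le|a-2b+\kappa|+2b\le|a-2b+\kappa|+2(1+1/\epsilon)|a-b| .
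\]
By \eqref{edge} and Lemma~\ref{read}, the distance is at least
$c_\epsilon\kappa-C\kappa^{3/2}$. This proves the claim when $\kappa$ is below
some $\kappa_0(\epsilon)>0$. On the class of pairs with
$\kappa_0\le\kappa\le1$, the distance is bounded away from zero, since
otherwise we would obtain a sequence contradicting assertion 2.
\end{proof}

\begin{remark}
One always has $p_3\ge p_2^2$, with equality exactly when all nonzero
eigenvalues of $A$ coincide. So the hypothesis of assertion 3 excludes only
nearly flat spectra.
\end{remark}

\section{Continuous observations}

In this section $\mathcal H=L^2([0,T])$.

\subsection{Ornstein-Uhlenbeck paths with two drift parameters}

Let $X_1,X_2$ solve \eqref{OU}, with covariance operators $K_1,K_2$. Put
$\Theta=\theta_1+\theta_2$ and $F_T=\sqrt{\Theta T/2}\,\rho(T)$. When
$\theta_i>0$, the kernel of $K_i$ is
\begin{equation}\label{kernel}
K_i(u,t)=K_i^0(u,t)-\frac{e^{-\theta_i(u+t)}}{2\theta_i},\qquad
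K_i^0(u,t):=\frac{e^{-\theta_i|t-u|}}{2\theta_i}.
\end{equation}
Thus $\|K_i\|\le\|K_i^0\|\le\theta_i^{-2}$, and integration gives
\begin{equation}\label{K1}
K_i\one=\theta_i^{-2}(1-\eta_i),\qquad
\eta_i(t):=e^{-\theta_it}+\tfrac12e^{-\theta_i(T-t)}-\tfrac12e^{-\theta_i(T+t)} .
\end{equation}
We begin with drifts of comparable size.

\begin{proposition}\label{fixed}
As $T\to\infty$, uniformly for $\theta_1,\theta_2$ in a compact subset of
$(0,\infty)$,
\[
\Big\|\Law(F_T)-\Psi\Big[-\frac9{4\Theta T},-\frac3{4\Theta T}\Big]\Big\|_\var=O(T^{-2}).
\]
Consequently $\Prob(F_T\le z)=\Phi(z)+\dfrac{3z^3\varphi(z)}{4\Theta T}+O(T^{-2})$,
uniformly in $z$.
\end{proposition}

\begin{proof}
Constants may depend on the compact set. Put $\Sigma=1/\theta_1+1/\theta_2$.
By \eqref{kernel},
\begin{align*}
\tr K_i&=\frac1{2\theta_i}\Big(T-\frac1{2\theta_i}\Big)+O(T^{-1}),\\
\tr K_1K_2&=\frac1{2\theta_1\theta_2\Theta}\int_0^T(1-e^{-2\theta_1u})(1-e^{-2\theta_2u})(1-e^{-\Theta(T-u)})\,du\\
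&=\frac1{2\theta_1\theta_2\Theta}\Big(T-\frac\Sigma2-\frac1{2\Theta}\Big)+O(T^{-1}).
\end{align*}
By \eqref{K1}, $\langle e,K_ie\rangle=\theta_i^{-2}+O(T^{-1})$ and
$\langle K_1e,K_2e\rangle=(\theta_1\theta_2)^{-2}+O(T^{-1})$. Therefore
\begin{align}
\tr PK_iP&=\tr K_i-\langle e,K_ie\rangle
=\frac1{2\theta_i}\Big(T-\frac5{2\theta_i}\Big)+O(T^{-1}),\label{trace}\\
\tr PK_1PK_2&=\tr K_1K_2-2\langle K_1e,K_2e\rangle+\langle e,K_1e\rangle\langle e,K_2e\rangle\notag\\
&=\frac1{2\theta_1\theta_2\Theta}\Big(T-\frac{5\Sigma}2-\frac1{2\Theta}\Big)+O(T^{-1}).\notag
\end{align}
Dividing, we find
\begin{equation}\label{sigma}
\sigma^2=\frac2{\Theta T}\Big(1-\frac1{2\Theta T}+O(T^{-2})\Big).
\end{equation}

For the other traces, the leading order suffices. Let
$f_i(\omega)=2\theta_i/(\theta_i^2+\omega^2)$, the Fourier transform of
$e^{-\theta_i|t|}$. For $2\le k\le4$ and $i_1,\dots,i_k\in\{1,2\}$, we claim that
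\[
\tr\prod_{j=1}^k(2\theta_{i_j}PK_{i_j}P)=\frac T{2\pi}\int_{\mathbb R}\prod_{j=1}^kf_{i_j}+O(1).
\]
Indeed, $PK_iP-K_i^0$ has rank at most three and bounded norm, so replacing
$PK_iP$ by $K_i^0$ costs $O(1)$. The trace is then the integral over $[0,T]^k$
of $\prod_je^{-\theta_{i_j}|t_j-t_{j+1}|}$, with $t_{k+1}=t_1$. For fixed $t_1$,
extending the other variables to $\mathbb R$ gives $\frac1{2\pi}\int\prod_j f_{i_j}$,
with an error $O(e^{-c\min(t_1,T-t_1)})$. This proves the claim.

Parseval's identity gives $\frac1{2\pi}\int f_1f_2=2/\Theta$ and
$\frac1{2\pi}\int f_i^2=1/\theta_i$. Differentiating the first formula, and using
$\partial_{\theta_i}(f_i/\theta_i)=-f_i^2/\theta_i$, we get
\[
\frac1{2\pi}\int f_if_1f_2=\frac2\Theta\Big(\frac1{\theta_i}+\frac1\Theta\Big),\qquad
\frac1{2\pi}\int f_1^2f_2^2=\frac4{\Theta^2}\Big(\Sigma+\frac1\Theta\Big).
\]
Up to errors $O(T^{-1})$, it follows that $Ta=\Sigma$, $Tb=\Sigma+2/\Theta$ and
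$T\kappa=\Sigma+1/\Theta$. Also $\lambda_*=O(T^{-1})$, because
$\|M\|\le\|A\|\|B\|/\sigma^2$. By Theorem~\ref{main},
\[
\Law(\rho/\sigma)=\Psi\Big[-\frac2{\Theta T},-\frac3{4\Theta T}\Big]+O(T^{-2}).
\]
By \eqref{sigma} and \eqref{dil}, passing to $F_T$ adds $-1/(4\Theta T)$ to the
first coefficient. For the last assertion, note that
$(z^3\varphi)'=-\varphi(3h_2+h_4)$.
\end{proof}

If $\theta_1$ is much smaller than $\theta_2$, then $Y_{11}(T)$ need not
concentrate around its mean. The next lemma shows that $q(PX_1)$ concentrates
all the same.

\begin{lemma}\label{slow}
Let $\theta_2=1$, $\theta_1=\theta\in[0,1]$ and $\ell=\min(T,1/\theta)$, with
$\ell=T$ if $\theta=0$. Put $Q=\frac12(1+\theta)T\,q(PX_1)$. For $T$ above a
universal constant,
\[
|\E(Q-1)|\le\frac CT,\qquad \E(Q-1)^2\le\frac C{T\ell}.
\]
\end{lemma}

\begin{proof}
Let $X=PX_1$, $S=|X|^2$ and $D=(1+\theta)\langle X,K_2X\rangle-S$. Then
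\[
Q=\frac T{2\tr PK_2P}\Big(1+\frac DS\Big),
\]
and the deterministic factor is $1+O(1/T)$ by \eqref{trace}. So it is enough to
prove both bounds with $D/S$ in place of $Q-1$. We have $K_1=\Gamma\Gamma^*$,
where $\Gamma g(t)=\int_0^te^{-\theta(t-u)}g(u)\,du$. Young's inequality gives
$\|K_1\|\le\ell^2$. Also $\E X_1(t)^2\le\ell$ on $[0,T]$, so $\tr K_1\le T\ell$.

\emph{The numerator term.} Let $V(t)=\int_0^te^{-(t-u)}X_1(u)\,du$. Then
$\E V(t)^2\le\ell$ and $\langle X_1,K_2^0X_1\rangle=\langle X_1,V\rangle$. It\^o's
formula for $X_1V$ reads
\[
(1+\theta)\langle X_1,V\rangle-|X_1|^2=\int_0^TV\,dW^1-X_1(T)V(T).
\]
Expanding $X=X_1-\bar X_1\one$ and using \eqref{kernel} and \eqref{K1}, we obtain
\begin{align*}
D={}&\int_0^TV\,dW^1-X_1(T)V(T)-\theta T\bar X_1^2\\
&+(1+\theta)\Big(2\bar X_1\langle X_1,\eta_2\rangle-\bar X_1^2\langle\one,\eta_2\rangle
-\frac12\Big(\int_0^Te^{-t}X_1(t)\,dt\Big)^2\Big).
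\end{align*}
We have $\int_0^T|\eta_2|\le2$ and
$\theta T\,\E\bar X_1^2=\theta\langle e,K_1e\rangle\le\theta\ell^2\le\ell$. So each
term after the It\^o integral is a product of two centered Gaussian variables
with variances at most $C\ell$. Since $\ell\le T$, the It\^o isometry and
hypercontractivity give
\begin{equation}\label{D}
|\E D|\le C\ell,\qquad \|D\|_4\le C\sqrt{T\ell}.
\end{equation}

\emph{The denominator term.} We claim that
\begin{equation}\label{S}
\|S-\E S\|_4\le C\sqrt{T\ell^3},\qquad \frac1{\E S}\le\|1/S\|_4\le\frac C{T\ell}.
\end{equation}
The first bound follows from $\mathrm{Var}\,S\le2\|K_1\|\tr K_1$. For the
second, let $m=\lceil T/\ell\rceil+10\le12T/\ell$. Every $f$ in the span of
$\sin(\pi kt/T)$, $1\le k\le m$, satisfies
\[
f=\Gamma(f'+\theta f),\qquad |f'+\theta f|\le(\theta+\pi m/T)|f|\le C|f|/\ell .
\]
Those with $Pf=f$ form a space of dimension at least $m-1$. By the min-max
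principle, $PK_1P=(P\Gamma)(P\Gamma)^*$ has $m-1$ eigenvalues at least $c\ell^2$.
Hence $S\ge c\ell^2\chi^2_{m-1}$ for a chi-square variable $\chi^2_{m-1}$. For
$k\ge10$, we have $\E(\chi_k^2)^{-4}=\prod_{j=1}^4(k-2j)^{-1}\le(5/k)^4$. As
$m-1\ge\max(10,T/\ell)$, this proves \eqref{S}.

By \eqref{D}, \eqref{S} and H\"older's inequality,
$\E(D/S)^2\le\|D\|_4^2\|1/S\|_4^2\le C/(T\ell)$, and
\[
\Big|\E\frac DS\Big|\le\frac{|\E D|+\|D\|_2\,\|S-\E S\|_4\,\|1/S\|_4}{\E S}
\le\frac{C\ell}{T\ell}=\frac CT.\qedhere
\]
\end{proof}

\begin{theorem}\label{twodrifts}
For all $T>0$ and all $\theta_1,\theta_2\ge0$ with $\Theta>0$,
\[
\frac c{1+\Theta T}\le d_{Kol}(F_T,N)\le d_{TV}(F_T,N)\le\frac C{1+\Theta T}.
\]
\end{theorem}

\begin{proof}
Assume $\theta_1\le\theta_2$. Replacing $X_i(t)$ by
$\sqrt{\theta_2}X_i(t/\theta_2)$ and $T$ by $\theta_2T$ changes neither $\rho$ nor
$\Theta T$. So we may take $\theta_2=1$ and $\theta_1=\theta\in[0,1]$. Let $T_0$
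be a large universal constant. For $T\le T_0$ the upper bound is trivial, and
the lower bound follows from $|F_T|\le\sqrt{T_0}$.

Let $T>T_0$. The operator $K_2$ is injective, so $q(PX_1)>0$ a.s. By
\eqref{trace},
\begin{equation}\label{lam}
\lambda\le\frac1{\tr PK_2P}=\frac2T+O(T^{-2}).
\end{equation}
Corollary~\ref{mix} and Lemma~\ref{slow} give
\[
\|\Law(F_T)-\Psi[\alpha_2,\alpha_4]\|_\var\le\frac C{T\ell},\qquad
|\alpha_2|+|\alpha_4|\le\frac CT,\qquad \alpha_4=\frac\tau4-\frac{\bar\beta}2 .
\]
Since $\ell\ge1$, the upper bound follows from Lemma~\ref{read}.

If $\ell\ge4$, then $\theta\le1/4$. By \eqref{order}, \eqref{lam} and
Lemma~\ref{slow},
\[
\alpha_4\le\frac\lambda4-\frac{\E q(PX_1)}2
\le\frac1T\Big(\frac12-\frac1{1+\theta}\Big)+O(T^{-2})\le-\frac1{4T}.
\]
So $d_{Kol}(F_T,N)\ge c/T-C/(T\ell)$. This proves the lower bound when $\ell$
is at least a universal $\ell_0\ge4$. Take $T_0\ge\ell_0$. In the remaining case
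$\theta\in[1/\ell_0,1]$, and the lower bound follows from
Proposition~\ref{fixed}, after enlarging $T_0$.
\end{proof}

\begin{remark}
Let $X_2$ be an OU process with drift $\theta>0$, and let $X_1$ be any
independent process with nonconstant paths in $L^2([0,T])$. By
Theorem~\ref{anypath}, \eqref{lam} and scaling,
$d_{TV}(\rho(T)/\sqrt q,N)\le C/(\theta T)$, where
\[
q=\frac1{Y_{11}(T)\,\E Y_{22}(T)}\int_0^T\Big(\int_u^Te^{-\theta(t-u)}(X_1(t)-\bar X_1)\,dt\Big)^2du .
\]
For known $\theta$, this gives a test of independence whose level is correct to
within $C/(\theta T)$, with no model for $X_1$.
\end{remark}

\subsection{Fractional Ornstein-Uhlenbeck paths}

Now let $\theta_1=\theta_2=\theta>0$, and let $W^1,W^2$ in \eqref{OU} be
independent fractional Brownian motions with Hurst parameter $H\in(0,1)$. In
this subsection constants may depend on $\theta$, $H$ and the exponent $k$
below. By \cite[Section 2]{CKM}, $X_1(t)=Z(t)-e^{-\theta t}Z(0)$, where $Z$ is a
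centered stationary Gaussian process with
\[
\E[Z(u)Z(t)]=\frac1{2\pi}\int_{\mathbb R}e^{i\omega(t-u)}f(\omega)\,d\omega,\qquad
f(\omega)=c_H\frac{|\omega|^{1-2H}}{\theta^2+\omega^2},\quad c_H>0 .
\]
Let $K$ be the covariance operator of $X_1$. For an integer $k\ge1$, put
$I_k=\frac1{2\pi}\int f^k\in(0,\infty]$ and, for $T\ge2$,
\begin{equation}\label{J}
J_k(T):=T\int_{1/T}^\infty f^k\asymp
\begin{cases}
T,&k(2H-1)<1,\\ T\ln T,&k(2H-1)=1,\\ T^{k(2H-1)},&k(2H-1)>1.
\end{cases}
\end{equation}
The next lemma adapts standard Szeg\H{o}-type trace estimates so as to include
the centering and the initial condition.

\begin{lemma}\label{szego}
As $T\to\infty$, we have $\tr(PKP)^k\asymp J_k(T)$ and
$T^{-1}\tr(PKP)^k\to I_k$.
\end{lemma}

\begin{proof}
We work in complex $L^2([0,T])$. For integrable $g\ge0$, define $K[g]$ by
$\langle v,K[g]v\rangle=\frac1{2\pi}\int g|\hat v|^2$. We first prove the lemma
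for $K[f]$, the covariance of $Z$.

Let $(v_j)$ be an orthonormal eigenbasis of $K[g]$. Jensen's inequality gives
$\langle v_j,K[g]v_j\rangle^k\le\frac1{2\pi}\int g^k|\hat v_j|^2$, and Parseval's
identity gives $\sum_j|\hat v_j(\omega)|^2=T$. Hence
\begin{equation}\label{jensen}
\tr K[g]^k\le\frac T{2\pi}\int g^k .
\end{equation}
By \eqref{center}, $\tr(PK[f]P)^k\le\tr K[f]^k\le TI_k$. Next split $f$ at
$|\omega|=1/T$, and use the triangle inequality for the Schatten $k$-norm. Bound
the low-frequency part by its trace, and the other part by \eqref{jensen}. This
gives
\[
(\tr K[f]^k)^{1/k}\le CT^{2H-1}+CJ_k(T)^{1/k}\le CJ_k(T)^{1/k}.
\]

For the lower bounds, let $\omega_j=2\pi j/T$ and $e_j(t)=T^{-1/2}e^{i\omega_jt}$
for integers $j\ne0$. These functions are orthonormal and fixed by $P$. By
Jensen's inequality,
\[
\tr(PK[f]P)^k\ge\sum_{j\ne0}d_j^k,\qquad
d_j:=\langle e_j,K[f]e_j\rangle=\int_{\mathbb R}f\Big(\omega_j+\frac yT\Big)\frac{2\sin^2(y/2)}{\pi y^2}\,dy .
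\]
The weight in the integral is a probability density. Moreover
$f(\omega')\asymp f(\omega)$ whenever $\omega'/\omega\in[1/8,8]$. Restricting to
$|y|\le\pi$ gives $d_j\ge cf(\omega_j)$, and so $\sum_j d_j^k\ge cJ_k(T)$. If
$j=j(T)$ satisfies $\omega_j\to\omega\ne0$, then $\liminf d_j\ge f(\omega)$ by
Fatou's lemma. Apply Fatou's lemma again, to the step function equal to $d_j^k$
on $[\omega_j,\omega_j+2\pi/T)$. This gives $\liminf T^{-1}\sum_jd_j^k\ge I_k$.

Finally, $(\tr(PK[f]P)^k)^{1/(2k)}$ is the Schatten $2k$-norm of the map
$v\mapsto\langle v,PZ\rangle\in L^2(\Omega)$, and this norm tends to infinity.
Replacing $Z$ by $X_1$ changes the map by an operator of rank one and norm at
most $\|Z(0)\|_2/\sqrt{2\theta}$. Hence $\tr(PKP)^k/\tr(PK[f]P)^k\to1$.
\end{proof}

\begin{theorem}\label{fOU}
Let $\sigma_T^2=\tr(PKP)^2/(\tr PKP)^2$. As $T\to\infty$,
\[
d_{Kol}\Big(\frac{\rho(T)}{\sigma_T},N\Big)\asymp d_{TV}\Big(\frac{\rho(T)}{\sigma_T},N\Big)\asymp
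\begin{cases}
T^{-1},&0<H<5/8,\\ T^{-1}\ln T,&H=5/8,\\ T^{8H-6},&5/8<H<3/4,\\ (\ln T)^{-2},&H=3/4.
\end{cases}
\]
If $H>3/4$, no deterministic multiple of $\rho(T)$ converges in law to $N$.
However, for every $H\in(0,1)$,
\[
d_{TV}\big(\rho(T)/\sqrt{q(PX_1)},N\big)\le C\max(T^{-1},T^{2H-2}).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{szego}, $\kappa\asymp J_4/J_2^2$. By \eqref{J}, this has the
displayed orders for $H\le3/4$, and is bounded away from zero for $H>3/4$.
Assertions 1 and 2 of Theorem~\ref{iff} give the upper bounds and the failure
of normality.

If $H<3/4$, then $I_2<\infty$ and $p_3/p_2^2\to I_1I_3/I_2^2\in(1,\infty]$. The
Cauchy-Schwarz inequality is strict here because $f$ is positive and
nonconstant. If $H=3/4$, then $p_3/p_2^2\asymp J_1J_3/J_2^2\to\infty$. In both
cases, assertion 3 of Theorem~\ref{iff} gives the lower bound.

For the last claim we use Theorem~\ref{anypath}. It applies because
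$\langle X,BX\rangle$ is a nonzero positive Gaussian quadratic form. For each
$k$ we have $\|B\|\le CJ_k^{1/k}/T$. If $H>1/2$, a large $k$ gives
$\|B\|\le CT^{2H-2}$. If $H\le1/2$, then $f$ is bounded, so $\|K[f]\|$ and
$\|K\|$ are bounded, and $\|B\|\le C/T$.
\end{proof}

\section{Discrete observations}

We return to \eqref{OU} with Brownian noise and $\theta_1=\theta_2=\theta>0$.
The paths are observed at $n\ge2$ distinct deterministic times in
$[0,\infty)$, with empirical measure $\mu$. Let $K$ and $K^0$ be the operators
on $L^2(\mu)$ with the kernels in \eqref{kernel}. Let $n_j$ be the number of
observation times in $[j/\theta,(j+1)/\theta)$, and put
\[
\sigma_n^2:=\frac{\tr(PKP)^2}{(\tr PKP)^2},\qquad
\varepsilon_n:=\frac{\sum_{j\ge0}n_j^4}{\big(\sum_{j\ge0}n_j^2\big)^2}.
\]

\subsection{Arbitrary observation times}

\begin{theorem}\label{design}
For every choice of times,
$d_{TV}(\tilde\rho(n)/\sigma_n,N)\le C\varepsilon_n$.

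Conversely, consider a sequence of designs with $\max_jn_j/n\to0$ and
$n_0\le\max_{j\ge1}n_j$. If $\tilde\rho(n)/\gamma_n\to N$ in law for some
constants $\gamma_n>0$, then $\varepsilon_n\to0$.
\end{theorem}

\begin{proof}
By scaling, take $\theta=1$. Let $m_j=n_j/n$, $m_*=\max_jm_j$ and
$S_k=\sum_jm_j^k$. On $[i,i+1)\times[j,j+1)$ we have $0\le K(u,t)\le Ce^{-|i-j|}$.
If $i=j\ge1$, we also have $K(u,t)\ge c$. Write the traces as cyclic integrals,
and use $m_{j_1}\cdots m_{j_k}\le\frac1k\sum_rm_{j_r}^k$. This gives
\begin{equation}\label{blocks}
\tr K^4\le CS_4,\qquad c(S_2-m_0^2)\le\tr K^2\le CS_2,\qquad
\langle\one,K\one\rangle\le CS_2 .
\end{equation}

For the first claim we may assume that $\varepsilon_n$ is small. Jensen's
inequality gives $S_2^3\le S_4$, that is, $S_2\le\varepsilon_n$. Also
$m_0^2\le\sqrt{S_4}=\sqrt{\varepsilon_n}\,S_2$. So \eqref{center} and
\eqref{blocks} yield $\tr(PKP)^2\ge cS_2$ and $\tr(PKP)^4\le CS_4$. Thus
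$\kappa\le C\varepsilon_n$, and assertion 1 of Theorem~\ref{iff} applies.

For the converse, choose $j\ge1$ with $m_j=m_*$, and let $v=\one_{[j,j+1)}$. Then
$|v|^2=m_*$ and $Pv=v-m_*\one$. By \eqref{blocks},
\[
|K^{1/2}Pv|\ge|K^{1/2}v|-m_*|K^{1/2}\one|\ge m_*(c-C\sqrt{S_2}).
\]
Since $S_2\le m_*\to0$, we eventually have $\|PKP\|\ge cm_*$. Together with
$\tr(PKP)^2\le CS_2$ and $\varepsilon_n\le m_*^2/S_2$, this gives
$\kappa\ge cm_*^4/S_2^2\ge c\varepsilon_n^2$. Assertion 2 of Theorem~\ref{iff}
completes the proof.
\end{proof}

\begin{example}
Let the sampling intensity decay with time: $n_j=\lceil Tj^{-\alpha}\rceil$ for
$1\le j\le T$, and $n_j=0$ otherwise, where $0\le\alpha\le1$. As $T\to\infty$,
the correlation is asymptotically normal if and only if $\alpha\le1/2$. The
bound $\varepsilon_n$ has order $T^{-1}$ for $\alpha<1/4$, order $T^{4\alpha-2}$
for $1/4<\alpha<1/2$, and order $(\ln T)^{-2}$ for $\alpha=1/2$.
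\end{example}

\subsection{Equally spaced observation times}

\begin{theorem}\label{grid}
Let the observation times be $k\Delta$, $0\le k<n$, and let $T_n=n\Delta$. For
all $n\ge2$ and $\theta,\Delta>0$,
\begin{align*}
d_{TV}\big(\sqrt{n\tanh(\theta\Delta)}\,\tilde\rho(n),N\big)&\le C\Big(\frac1n+\frac1{\theta T_n}\Big),\\
d_{TV}\big(\sqrt{\theta T_n}\,\tilde\rho(n),N\big)&\le C\Big(\frac1{\theta T_n}+\theta^2\Delta^2\Big).
\end{align*}
\end{theorem}

\begin{proof}
Take $\theta=1$, and put $\nu=\coth(\Delta)/n\le1/n+1/T_n$. For the first bound
we may assume that $\nu$ is small. Summing along rows gives
$\|PKP\|\le\|K^0\|\le\coth(\Delta/2)/(2n)\le\nu$. So $PKP-K^0$ has norm at most
$\nu$, and its rank is at most three. Hence $\tr PKP=\frac12+O(\nu)$ and
\[
\tr(PKP)^2=\frac1{4n^2}\sum_{|k|<n}(n-|k|)e^{-2\Delta|k|}+O(\nu^2)=\frac\nu4+O(\nu^2).
\]
Here we used $\sum_{k\in\mathbb Z}e^{-2\Delta|k|}=\coth\Delta$ and
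$\sum_{k\in\mathbb Z}|k|e^{-2\Delta|k|}\le\frac12\coth^2\Delta$. Therefore
$\sigma_n^2=\nu(1+O(\nu))$ and $\kappa\le\|PKP\|^2/\tr(PKP)^2\le C\nu$. The first
bound follows from Theorem~\ref{iff} and \eqref{dil}.

The second bound is trivial if $\Delta>1$. Otherwise it follows from the first
and \eqref{dil}, since $1/n\le1/T_n$ and $0\le\Delta\coth\Delta-1\le\Delta^2/3$.
\end{proof}

\begin{remark}
With the normalization $\sqrt{\theta T_n}$, a mesh of order $T_n^{-1/2}$ already
gives the rate $T_n^{-1}$. The bound in \cite{DEV} needs a mesh of order
$T_n^{-5/2}$ to reach $T_n^{-1/2}\ln T_n$.
\end{remark}

\section{Numerical values}

The values in this section come from the formulas above, and no simulation is
involved.

As a check on the coefficients, take $A=B=m^{-1}\mathrm{Id}$ on $\mathbb R^m$,
which corresponds to $m+1$ i.i.d.\ observations. Then $a=b=2/m$ and $\kappa=1/m$,
so Theorem~\ref{main} gives $\Law(\sqrt m\rho)=\varphi\,(1-h_4/(4m))+O(m^{-2})$.
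This agrees with the classical density of $\sqrt m\rho$, which is proportional
to $(1-z^2/m)^{(m-3)/2}$.

For OU paths with fixed positive drifts, the function $|z|^3\varphi(z)$ in
Proposition~\ref{fixed} is largest at $|z|=\sqrt3$. Hence
\[
\lim_{T\to\infty}\Theta T\,d_{Kol}(F_T,N)=\frac{9\sqrt3}4\,\varphi(\sqrt3)\approx0.347 .
\]
Similarly, the two-sided test of nominal level $5\%$ has true level close to
$0.05-0.66/(\Theta T)$. The simulations in \cite{DEV} use $\theta=2$ and $T=100$.
For these values the leading term of the Kolmogorov distance is
$8.7\times10^{-4}$, whereas $T^{-1/2}\ln T\approx0.46$.

\end{document}
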